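# Differential Privacy of Variational Inference without Added Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

One draw from a tempered Bayesian posterior is differentially private, and for convex Lipschitz losses it is an optimal private learner. In practice the posterior is often replaced by a Gaussian variational approximation. The known guarantees do not transfer to that approximation, and private variational methods have therefore added noise during training. This paper determines, up to a factor $\log(1/\delta)$, the worst-case privacy of one draw from the unmodified variational posterior for convex Lipschitz losses. For generalized linear losses, full-covariance variational inference matches the exact posterior and attains the minimax private risk, up to logarithmic factors. For general convex losses in dimension $d$, its privacy cost can be larger by a factor $d^{1/4}$, and no more. Mean-field inference can lose a polynomial factor in the sample size even in dimension two. The upper bounds need no smoothness and allow inexact, randomized optimization.

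## 1 Introduction

Posterior sampling is one of the simplest routes to differential privacy, because the posterior's own randomness hides each record (Dimitrakakis et al., 2014; Wang et al., 2015). Exact sampling is often expensive. A standard substitute is variational inference (VI), which fits a Gaussian by maximizing the evidence lower bound. The privacy of the exact posterior does not automatically pass to an approximation (Foulds et al., 2016). To our knowledge it has remained open whether one draw from the fitted Gaussian is comparably private, even for logistic regression.

The difficulty is that VI learns its own noise. Replacing a record moves both the mean and the covariance. The displacement of the mean must then be measured against a learned variance, which may be very small.

This paper answers the question for convex Lipschitz losses. Let $n$ be the sample size, and let $\rho$ be the Lipschitz constant of one record's log-likelihood in units of the prior standard deviation. Ignoring logarithms, the exact posterior has privacy parameter $\varepsilon\approx\rho$. We show that VI has worst-case parameter $\varepsilon\approx\Gamma\rho$, with $\Gamma$ as follows. The last column gives the cost of privacy in excess risk, after tuning the temperature and the prior scale.

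| Distribution sampled | Losses | $\Gamma$ | Cost of privacy |
|---|---|---|---|
| Exact posterior (known) | convex | $1$ | $\sqrt d/(\varepsilon n)$ |
| Full-covariance VI | generalized linear | $1$ | $\min\{\sqrt d/(\varepsilon n),\,1/\sqrt{\varepsilon n}\}$ |
| Full-covariance VI | convex | $(1+\min\{\sqrt d,n\rho\})^{1/2}$ | $d^{3/4}/(\varepsilon n)$ |
| Mean-field VI | convex | $1+n\rho$ | $\sqrt{d/(\varepsilon n)}$ |

The main tool is an inequality that converts suboptimality in the variational objective into a parameter difference measured in the geometry of the optimal Gaussian. It rests on the fact that Gaussian averages of the Hessian of a convex function vary slowly. The matching lower bound uses a cone-shaped loss. Along its axis the fitted variance is small, yet the mean moves easily, because a slight rescaling of the other coordinates compensates for the move.

In summary, we prove privacy of VI without added noise (Theorem 6), derive risk bounds (Corollary 7), and give matching lower bounds (Theorem 9 and Corollary 10).

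## 2 Related Work

For exact posteriors, Minami et al. (2016) proved privacy under convexity and Lipschitz assumptions. Gopi et al. (2022) obtained the sharp result: two $1$-strongly log-concave densities with a $G$-Lipschitz log-ratio are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(G,1)$. This yields the optimal rate for private convex learning established by Bassily et al. (2019). It does not apply to VI, since Gaussians with different covariances have a quadratic log-ratio.

Privacy transfers to an approximation whose total variation error is of order $\delta$ (Wang et al., 2015), and finer results exist for Markov chain samplers (Ganesh and Talwar, 2020; Bertazzi et al., 2025). The error of a Gaussian approximation cannot be made this small by further computation. Private versions of VI instead perturb gradients or sufficient statistics (Jälkö et al., 2017; Park et al., 2020).

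Another line of work studies the sensitivity of VI itself. Giordano et al. (2018) explain that the response of a variational mean to a perturbation can disagree with the fitted covariance. Sheng et al. (2025) prove Wasserstein stability of mean-field VI. Closest to our argument, Wei and Khardon (2025) derive generalization bounds by conditioning on all of the optimizer's randomness and comparing the resulting Gaussians through their parameters. We use both of those steps. Their total variation bound treats diagonal covariances and depends on a preset floor on the standard deviations. In our setting, dividing the displacement by the smallest standard deviation gives $\Gamma=1+n\rho$, which turns out to be sharp for mean-field VI. The smaller full-covariance factors need a different argument.

We also use convexity of the variational objective in location and scale (Challis and Barber, 2013; Domke, 2020), its stationarity equations (Opper and Archambeau, 2009), and stability of strongly convex minimization (Bousquet and Elisseeff, 2002). Gaussian noise with a stable, data-dependent covariance was used for private mean estimation by Brown et al. (2021).

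## 3 Preliminaries

Let $\ell(w,z)$ be convex and $L$-Lipschitz in $w\in\mathbb R^d$. The loss is *generalized linear* if each $\ell(\cdot,z)$ depends on $w$ only through one inner product $\langle x_z,w\rangle$. Logistic and hinge losses with bounded features are examples. Write $L_S$ for the average loss on $S=(z_1,\dots,z_n)$ and $L_{\mathcal D}$ for the expected loss under a distribution $\mathcal D$.

Fix an inverse temperature $\beta>0$ and a prior $\mathcal N(0,s^2I)$, independently of the data. The posterior $\pi_S$ is proportional to the prior times $e^{-\beta L_S}$. VI minimizes
$$F_S(q)=\beta\,\mathbb E_qL_S+\mathrm{KL}\big(q\,\|\,\mathcal N(0,s^2I)\big)$$
over all nondegenerate Gaussians (*full covariance*) or over those with diagonal covariance (*mean field*). Let $q_S$ be the minimizer, and let $\mathrm{gap}_S(q)=F_S(q)-F_S(q_S)$.

Two distributions are $(\varepsilon,\delta)$-*indistinguishable* if $p(O)\le e^\varepsilon p'(O)+\delta$ for every event $O$, and likewise with $p,p'$ exchanged. An algorithm is $(\varepsilon,\delta)$-*private* if this holds for its outputs on any two *neighboring* datasets, meaning datasets that differ in one record.

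Throughout, $n,d\ge2$, $0<\varepsilon\le1$ and $0<\delta<1$. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Set
$$\rho=\frac{\beta Ls}{n},\qquad \Lambda=n\rho,\qquad \lambda=\log\frac4\delta,$$
$$\Gamma=\begin{cases}1&\text{full covariance, generalized linear losses},\\ (1+\min\{\sqrt d,\Lambda\})^{1/2}&\text{full covariance, convex losses},\\ 1+\Lambda&\text{mean field}.\end{cases}$$

**The mechanism.** A solver with internal randomness $\omega$ returns a Gaussian $q_{S,\omega}$ in the chosen family. It is *accurate* if, for every $S$,
$$\mathbb E_\omega\,\mathrm{gap}_S(q_{S,\omega})\le\rho^2,\qquad \Pr_\omega\big[\mathrm{gap}_S(q_{S,\omega})>\rho^2\big]\le\delta/4 .$$
Exact minimization is accurate, as is a sufficiently long run of projected stochastic gradient descent (Appendix B). The *variational sampler* runs an accurate solver and releases one draw from $q_{S,\omega}$. It does not release the fitted parameters.

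**Normalization.** Unless stated otherwise, we rescale $w$ so that the prior is $\gamma=\mathcal N(0,I)$. Then $\beta L_S$ becomes $f=\sum_{i=1}^nf_i$, where each $f_i$ is convex and $\rho$-Lipschitz. Write $q$ as the law of $m+R\xi$, with $\xi\sim\gamma$ and $R$ symmetric positive definite. Then
$$F_S(q)=\mathbb Ef(m+R\xi)+\tfrac12|m|^2+\tfrac12\|R\|^2-\log\det R-\tfrac d2. \tag{1}$$
This function is differentiable and $1$-strongly convex in $(m,R)$, and it diverges as $R$ becomes singular. It therefore has a unique minimizer $(m_S,R_S)$ in either family.

**Averaged Hessians.** If $g$ is convex and $G$-Lipschitz, its distributional Hessian $\nabla^2g$ is a positive semidefinite matrix-valued measure. For the density $p$ of $m+R\xi$, integration by parts gives
$$H_g(p):=\int p\;d\nabla^2g=\nabla_m^2\,\mathbb Eg(m+R\xi)=\mathbb E\big[\nabla g(m+R\xi)\,\xi^\top\big]R^{-1}. \tag{2}$$
The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality yields
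$$\|H_g(p)\|\le G\,\|R^{-1}\|_{\rm op}. \tag{3}$$

## 4 Privacy Bounds through Parameter Stability

### 4.1 Privacy from Parameter Differences

For symmetric $A\succ-I$, let $p_{v,A}=\mathcal N(v,(I+A)^2)$. The following standard Gaussian calculation controls the privacy loss, and later the curvature as well.

**Lemma 1.** *Let $T\ge2$, $\|A\|\le1/(8T)$ and $|t|\le T$. Then $\gamma^{1-t}p_{v,A}^{\,t}=Z_t\,p_t$, where $p_t$ is a Gaussian density with covariance at least $\frac23I$, and*
$$\log Z_t\le16T^2\big(|v|^2+\|A\|^2\big).$$

*Proof.* Put $E=(I+A)^{-2}-I$ and $u=(I+E)v$. Then $\|E\|\le4\|A\|\le1/(2T)$ and $|u|\le\frac54|v|$. The precision of $p_t$ is $I+tE$, which lies between $\frac12I$ and $\frac32I$. Gaussian integration gives
$$\log Z_t=\tfrac{t^2}2u^\top(I+tE)^{-1}u-\tfrac t2\langle u,v\rangle+\tfrac12\big[t\log\det(I+E)-\log\det(I+tE)\big].$$
The first two terms sum to at most $3T^2|v|^2$. In the last term, use $|x-\log(1+x)|\le x^2$ for $|x|\le\frac12$. The linear parts cancel, leaving at most $\frac12(T+T^2)\|E\|^2\le16T^2\|A\|^2$. ∎

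The usual passage from moments to privacy (Mironov, 2017) now applies.

**Lemma 2.** *For a sufficiently small $c$, if $|v|\le c\varepsilon/\sqrt\lambda$ and $\|A\|\le c\varepsilon/\lambda$, then $p_{v,A}$ and $\gamma$ are $(\varepsilon/2,\delta/16)$-indistinguishable.*

*Proof.* Write $p=p_{v,A}$, and take $t=6\lambda/\varepsilon$ and $T=7\lambda/\varepsilon\ge t+1$. For small $c$, Lemma 1 gives $Z_{1+t},Z_{-t}\le e^\lambda$. By Markov's inequality,
$$p\{\log(p/\gamma)>\varepsilon/2\}\le e^{-3\lambda}Z_{1+t},\qquad \gamma\{\log(\gamma/p)>\varepsilon/2\}\le e^{-3\lambda}Z_{-t}.$$
Both are at most $e^{-2\lambda}\le\delta/16$. ∎

### 4.2 Bounds on Parameter Differences

We first record what strong convexity gives in the Euclidean distance
$$\mathrm{dist}(q,q')^2=|m-m'|^2+\|R-R'\|^2.$$

**Lemma 3.** *In either family, the following hold for neighboring $S,S'$.*

*(a) $\mathrm{gap}_S(q)\ge\frac12\mathrm{dist}(q,q_S)^2$ and $\mathrm{dist}(q_S,q_{S'})\le2\rho$.*

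*(b) If $\mathrm{gap}_{S'}(q)\le\rho^2$, then $\mathrm{gap}_S(q)\le8\rho^2$.*

*(c) $(1+\Lambda)^{-1}I\preceq R_S\preceq I$.*

*Proof.* The first inequality is strong convexity. The difference $F_S-F_{S'}$ is the expectation of a $2\rho$-Lipschitz function. Coupling through a common $\xi$ shows that it is $2\rho$-Lipschitz for $\mathrm{dist}$. Hence
$$\mathrm{dist}(q_S,q_{S'})^2\le\mathrm{gap}_S(q_{S'})+\mathrm{gap}_{S'}(q_S)\le2\rho\,\mathrm{dist}(q_S,q_{S'}),$$
which proves (a). For (b),
$$\mathrm{gap}_S(q)\le\mathrm{gap}_{S'}(q)+2\rho\,\mathrm{dist}(q,q_S)\le\rho^2+2\rho(\sqrt2\rho+2\rho)\le8\rho^2 .$$
For (c), let $R_Se=\sigma e$ with $|e|=1$, taking $e$ to be a coordinate vector in the mean-field case. Stationarity of (1) in the direction $ee^\top$ gives
$$1/\sigma-\sigma=\mathbb E[\langle e,\nabla f\rangle\langle e,\xi\rangle]=\sigma\,e^\top H_f(q_S)e\in[0,\Lambda].\qquad∎$$

Lemma 2 needs differences relative to the learned covariance. To obtain them, we show that averaged curvature changes slowly, with only a logarithmic dependence on the Lipschitz constant.

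**Lemma 4.** *Let $g$ be convex and $G$-Lipschitz on $\mathbb R^k$, $k\ge1$. Let $B\succeq0$ with $\|B\|\le1$. Suppose $b>0$ satisfies $\langle B,H_g(\gamma)\rangle\le b$ and $\log(e+G/b)\le\lambda$. If $r=(|v|^2+\|A\|^2)^{1/2}\le1/(16\lambda)$, then*
$$\big|\langle B,H_g(p_{v,A})-H_g(\gamma)\rangle\big|\le66\,r\lambda b .$$

*Proof.* The measure $\nu=\langle B,\nabla^2g\rangle$ is nonnegative. We may assume $\nu\ne0$ and $r>0$. Let $\theta=8r\le\frac12$ and $T=1/\theta$, and define
$$M(t)=\int\gamma^{1-t}p_{v,A}^{\,t}\,d\nu,\qquad |t|\le T.$$
Lemma 1 and (3) give $M(t)\le e^{1/4}\sqrt{3/2}\,G\le2G$. By Hölder's inequality, $\log M$ is convex. Its slope on $[0,1]$ thus lies between its slopes on $[-T,0]$ and $[0,T]$. With $y=M(0)/b\in(0,1]$, this gives
$$\Big|\log\frac{M(1)}{M(0)}\Big|\le\theta\log\frac{2G}{M(0)}\le\theta\Big(2\lambda+\log\frac1y\Big)=:x .$$
Therefore
$$|M(1)-M(0)|\le M(0)\,xe^x=\theta b\,e^{2\theta\lambda}\,y^{1-\theta}\Big(2\lambda+\log\frac1y\Big).$$
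Since $2\theta\lambda\le1$ and $\sqrt y\log(1/y)\le1\le\lambda$, the right side is at most $3e\theta\lambda b\le66r\lambda b$. ∎

Every $q$ in the family is the law of $m_S+R_S(v+(I+A)\xi)$ for a unique $v$ and a unique symmetric $A\succ-I$. In the mean-field case $A$ is diagonal. We call $(v,A)$ the *parameters of $q$ relative to $q_S$*.

**Theorem 5.** *Suppose $\log(e+\Lambda)\le\lambda$. If $\Delta=\mathrm{gap}_S(q)\le c/(\Gamma\lambda)^2$ for a sufficiently small $c$, then the parameters of $q$ relative to $q_S$ satisfy*
$$\|A\|\le2\sqrt\Delta,\qquad |v|\le C\,\Gamma\sqrt{\lambda\Delta}.$$

*Proof.* Define
$$g(x)=f(m_S+R_Sx),\qquad h(x)=g(x)+\tfrac12|m_S+R_Sx|^2,$$
$$\Psi(v,A)=\mathbb Eh(v+(I+A)\xi)-\mathbb Eh(\xi)-\operatorname{tr}A .$$
By Lemma 3(c), $g$ is $\Lambda$-Lipschitz. If $a_j$ are the eigenvalues of $A$, then
$$\Delta=\Psi(v,A)+\sum_j\big(a_j-\log(1+a_j)\big). \tag{4}$$
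The function $\Psi$ is jointly convex and vanishes at the origin. By optimality of $q_S$, its gradient within the family also vanishes there. Thus $\Psi\ge0$ within the family.

*Step 1: the covariance.* We have $a-\log(1+a)\ge\frac14\min\{a^2,1\}$ for $a>-1$. As $\Delta<\frac14$, equation (4) gives $\|A\|^2\le4\Delta$.

For mean field, Lemma 3 gives $|v|\le(1+\Lambda)\sqrt{2\Delta}$, which finishes that case. From now on the family has full covariance. Stationarity in $A$ and (2) give
$$R_S^2+H_g(\gamma)=I. \tag{5}$$
Hence $0\preceq H_g(\gamma)\preceq I$. Together with (3), this shows $\|H_g(\gamma)\|\le\min\{\sqrt d,\Lambda\}$.

*Step 2: an upper bound when only the covariance moves.* We claim that every symmetric $N$ with $r=\|N\|\le1/(16\lambda)$ satisfies
$$\Psi(0,N)\le C\Gamma^2\lambda r^2. \tag{6}$$
Put $W=H_g(p_{0,N})-H_g(\gamma)$. By convexity, (2) and (5),
$$\Psi(0,N)\le\frac{d}{dt}\Psi(0,tN)\Big|_{t=1}=\operatorname{tr}\big[N(I+N)(I+W)\big]-\operatorname{tr}N=r^2+\langle N+N^2,W\rangle .$$

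For general convex losses, split $N+N^2$ into its positive and negative parts, each of norm at most $2r$. Apply Lemma 4 to each nonzero part after normalizing it, with $G=\Lambda$ and $b=\Gamma^2$. This gives $|\langle N+N^2,W\rangle|\le264\,\Gamma^2\lambda r^2$.

For generalized linear losses, write $g(x)=\sum_ig_i(\langle e_i,x\rangle)$, where $|e_i|=1$ and $g_i:\mathbb R\to\mathbb R$ is convex and $\rho$-Lipschitz. Define
$$h_i=H_{g_i}(\mathcal N(0,1)),\qquad h_i'=H_{g_i}\big(\mathcal N(0,|(I+N)e_i|^2)\big),\qquad r_i=|Ne_i|\le r.$$
Then $W=\sum_i(h_i'-h_i)e_ie_i^\top$, and $\sum_ih_ie_ie_i^\top\preceq I$ by (5). The two standard deviations for index $i$ differ by at most $r_i$. Lemma 4 in dimension one, with $G=\rho$ and $b=h_i+1/n$, gives
$$|h_i'-h_i|\le66\,r_i\lambda\,(h_i+1/n).$$
Also $|e_i^\top(N+N^2)e_i|\le2r_i$. Consequently
$$|\langle N+N^2,W\rangle|\le132\lambda\sum_i(h_i+1/n)\,|Ne_i|^2\le264\lambda r^2 .$$
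This proves (6) in both cases.

*Step 3: a lower bound when only the mean moves.* Fix a unit vector $u$ and let
$$J(t)=\frac{d^2}{dt^2}\Psi(tu,0)=u^\top\big(R_S^2+H_g(p_{tu,0})\big)u .$$
We have $J(0)=1$ by (5), and $J(t)\le1+\Lambda\le e^\lambda$ by (3). Moreover,
$$e^{t^2/2}J(t)=\int e^{t\langle u,x\rangle}\gamma(x)\;d\big(u^\top\nabla^2h\,u\big)(x)$$
is the Laplace transform of a nonnegative measure. Its logarithm is convex, equals $0$ at $t=0$, and is at most $2\lambda$ at $t=-\sqrt{2\lambda}$. For $t\ge0$ it follows that
$$J(t)\ge\exp\big(-t\sqrt{2\lambda}-t^2/2\big).$$
In particular $J\ge\frac12$ on $[0,t_0]$, where $t_0=1/(3\sqrt\lambda)$. Integrate twice and use that $\Psi$ is nondecreasing along rays from the origin. For every vector $v'$,
$$\Psi(v',0)\ge\tfrac14\min\{|v'|,t_0\}^2. \tag{7}$$

*Step 4: combining the bounds.* The point $(v/2,0)$ is the midpoint of $(v,A)$ and $(0,-A)$. By Step 1, (6) applies to $N=-A$ when $c$ is small. Thus
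$$\tfrac14\min\{|v|/2,t_0\}^2\le\tfrac12\Psi(v,A)+\tfrac12\Psi(0,-A)\le C\Gamma^2\lambda\Delta .$$
For small $c$, the right side is less than $t_0^2/4=1/(36\lambda)$. The minimum is therefore $|v|/2$, which gives the stated bound. ∎

**Theorem 6 (Privacy).** *There is a universal $c_0\in(0,1]$ with the following property. If $\delta\le1/n$ and*
$$\Gamma\rho\,\log(4/\delta)\le c_0\,\varepsilon,$$
*then the variational sampler is $(\varepsilon,\delta)$-private.*

*Proof.* The condition gives $\rho\le1$, so $\log(e+\Lambda)\le\log(4n)\le\lambda$. Fix neighbors $S,S'$ and run the solver on both with the same $\omega$. Except with probability $\delta/2$, each run has gap at most $\rho^2$ for its own dataset. Fix such an $\omega$.

By Lemma 3(b), both $q_{S,\omega}$ and $q_{S',\omega}$ have $\mathrm{gap}_S\le8\rho^2$. By Theorem 5, their parameters relative to $q_S$ satisfy
$$\|A\|\le6c_0\varepsilon/\lambda,\qquad |v|\le Cc_0\varepsilon/\sqrt\lambda .$$
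Indistinguishability is invariant under invertible affine maps. For small $c_0$, Lemma 2 therefore makes each of the two Gaussians $(\varepsilon/2,\delta/16)$-indistinguishable from $q_S$. Chaining the two comparisons gives, for every event $O$,
$$q_{S,\omega}(O)\le e^\varepsilon q_{S',\omega}(O)+\delta/4 .$$
Average over $\omega$ and add the failure probability $\delta/2$. ∎

Tuning the two hyperparameters gives the following risk bounds. The proof is in Appendix A.

**Corollary 7 (Risk).** *Let $D>0$, $\delta\le1/n$ and $\varepsilon n\ge\lambda$. In each case below there are $\beta,s$, depending only on $(n,d,L,D,\varepsilon,\delta)$, for which the variational sampler is $(\varepsilon,\delta)$-private and its output $w$ on $S\sim\mathcal D^n$ satisfies*
$$\mathbb EL_{\mathcal D}(w)-\min_{|u|\le D}L_{\mathcal D}(u)\le CLD\Big(\frac1{\sqrt n}+\mathcal E\Big),$$
$$\mathcal E=\begin{cases}\min\big\{\lambda\sqrt d/(\varepsilon n),\ \sqrt{\lambda/(\varepsilon n)}\big\}&\text{full covariance, generalized linear losses},\\ \lambda\,d^{3/4}/(\varepsilon n)&\text{full covariance, convex losses},\\ \sqrt{\lambda d/(\varepsilon n)}&\text{mean field, convex losses}.\end{cases}$$

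Up to logarithms, the first line is the minimax rate over all private algorithms for Lipschitz generalized linear models (Arora et al., 2022).

### 4.3 Discussion: Variational Inference vs. Moment Matching

The factor $d^{1/4}$ is caused by the variational objective. A Gaussian fitted by matching the posterior's moments does not incur it, as the next result shows. Its proof is in Appendix A.

**Proposition 8.** *For convex Lipschitz losses, one draw from the Gaussian with the mean and covariance of $\pi_S$ is $(\varepsilon,\delta)$-private whenever $\rho\lambda\sqrt{\log d}\le c\varepsilon$, for a sufficiently small $c$.*

Equation (5) explains the difference. VI sets its precision to the curvature of the objective when the mean moves and the covariance is held fixed. When a record changes, the two move together, and the curvature along that joint motion can be much smaller. The next section exhibits a ratio of order $\sqrt d$ between these curvatures.

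## 5 Lower Bounds

In this section the solver is exact, so the bounds are not caused by optimization error.

**Theorem 9.** *Let $\delta\le\varepsilon/4$. In any of the three cases defining $\Gamma$, suppose that one draw from $q_S$ is $(\varepsilon,\delta)$-private for every $L$-Lipschitz loss in the class. Then*
$$\Gamma\rho\le C\varepsilon .$$
*For mean field, generalized linear losses already force this bound. If also $\delta\le\rho^2/1000$, then $\rho\lambda\le C\varepsilon$ in all three cases.*

Thus Theorem 6 is tight up to the factor $\lambda$. For full covariance, generalized linear losses and $\delta\le\rho^2/1000$, it is tight up to a constant.

*Proof.* Let $\bar\Phi$ be the standard normal tail. Suppose a linear statistic has law $\mathcal N(0,\sigma^2)$ under $q_S$ and mean $\mu\ge0$ under $q_{S'}$, for neighbors $S,S'$. Privacy, applied to the event that the statistic exceeds $\mu$, gives $\frac12\le e^\varepsilon\bar\Phi(\mu/\sigma)+\delta$. Since $\bar\Phi(t)\le\frac12e^{-t\sqrt{2/\pi}}$ and $1-2\delta\ge e^{-\varepsilon}$,
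$$\mu/\sigma\le3\varepsilon. \tag{8}$$

*Linear losses.* Let all losses in $S$ vanish, and let one loss in $S'$ be $-\rho w_1$. The coordinate $w_1$ has laws $\mathcal N(0,1)$ and $\mathcal N(\rho,1)$, so $\rho\le3\varepsilon\le3$ in every case. This settles full covariance with generalized linear losses, and full covariance with $d=2$.

*Mean field.* Let the first $n-1$ losses be equal and sum to $\kappa|w_1-w_2|$, where $\kappa=(n-1)\rho/\sqrt2$. The last loss is $0$ in $S$ and $-\rho w_1$ in $S'$.

By symmetry and uniqueness, $w_1,w_2$ are independent $\mathcal N(0,\sigma^2)$ under $q_S$. Stationarity gives $1/\sigma-\sigma=\kappa/\sqrt\pi$, so $1/\sigma\ge c(1+\Lambda)$. Under $S'$, stationarity of the mean in the direction $(1,1,0,\dots,0)$ gives $m_1+m_2=\rho$. Applying (8) to $w_1+w_2$ yields $(1+\Lambda)\rho\le C\varepsilon$.

*Full covariance, $d\ge3$.* Let $k=\lfloor(d-1)/2\rfloor$ and write $w=(x,y,y')\in\mathbb R\times\mathbb R^k\times\mathbb R^k$. A leftover coordinate, if there is one, keeps its prior and plays no role. Set
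$$\kappa=\min\{\sqrt k,\ (n-1)\rho/\sqrt2\}\ge\tfrac13\min\{\sqrt d,\Lambda\}.$$
Let the first $n-1$ losses be equal and sum to
$$f(w)=\kappa\max\{|y|+x,\ |y'|-x\}.$$
Each is convex and $\rho$-Lipschitz. The last loss is $0$ in $S$ and $-\rho x$ in $S'$.

The objective $F_S$ is invariant under separate orthogonal maps of $y$ and $y'$, and under $(x,y,y')\mapsto(-x,y',y)$. By uniqueness, $q_S$ is the law of $(\sigma\xi_0,\tau\xi,\tau\xi')$ for independent standard Gaussians. Lemma 3(c) gives $\sigma,\tau\le1$. Put $U=|\xi|$ and $U'=|\xi'|$. Under $q_S$,
$$f=\tfrac{\kappa\tau}2(U+U')+\kappa|X|,\qquad X=\tfrac\tau2(U-U')+\sigma\xi_0 .$$
Stationarity in the scale of $y$ gives $k(1/\tau-\tau)\le\kappa\,\mathbb EU\le k$, so $\tau\ge\frac12$. If $p_X$ is the density of $X$, stationarity in $\sigma$ gives
$$1/\sigma-\sigma=\kappa\,\mathbb E[\operatorname{sgn}(X)\,\xi_0]=2\kappa\sigma\,p_X(0).$$
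The law of $X$ is symmetric and log-concave, so $p_X$ is maximal at $0$. The Gaussian Poincaré inequality gives $\operatorname{Var}U\le1$, hence $\operatorname{Var}X\le\frac32$. By Chebyshev's inequality $\Pr[|X|\le2]\ge\frac58$, and so $p_X(0)\ge\frac18$. We conclude that
$$\sqrt{1+\kappa/4}\ \le\ 1/\sigma\ \le\ 1+\kappa. \tag{9}$$

We next show that the mean of $x$ is cheap to move. For $|\mu|\le\frac14$, let $q^\mu$ be the law of
$$\big(\mu+\sigma\xi_0,\ \ (\tau-\mu/\sqrt k)\,\xi,\ \ (\tau+\mu/\sqrt k)\,\xi'\big).$$
The expectation of $|y|+|y'|$ is unchanged. The variable $X$ becomes $X+\mu Y$, where $Y=1-(U+U')/(2\sqrt k)$ satisfies
$$\mathbb EY^2\le\mathbb E(1-U/\sqrt k)^2\le\mathbb E(1-U^2/k)^2=2/k .$$
The pairs $(X,Y)$ and $(-X,Y)$ have the same law. Given $(U,U')$, the density of $X$ is at most $1/(\sigma\sqrt{2\pi})$. The expected loss therefore increases by
$$\kappa\,\mathbb E\big(|X+\mu Y|-|X|\big)=\kappa\,\mathbb E\big(|\mu Y|-|X|\big)_+\le\frac{\kappa\mu^2\,\mathbb EY^2}{\sigma\sqrt{2\pi}}\le\frac{\kappa(1+\kappa)}k\mu^2\le2\mu^2 .$$
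The KL term increases by
$$\tfrac32\mu^2-k\log\Big(1-\frac{\mu^2}{k\tau^2}\Big)\le7\mu^2 .$$
Thus $F_S(q^\mu)\le F_S(q_S)+9\mu^2$.

Now $F_{S'}(q)=F_S(q)-\rho\,\mathbb E_qx$. Let $\mu'=\mathbb E_{q_{S'}}x$ and take $\mu=\rho/18\le\frac14$. Then
$$F_S(q_S)-\rho\mu'\le F_{S'}(q_{S'})\le F_{S'}(q^\mu)\le F_S(q_S)-\rho^2/36 .$$
So $\mu'\ge\rho/36$. Combining (8) and (9) gives $\rho\sqrt{1+\kappa/4}\le108\varepsilon$, and hence $\Gamma\rho\le C\varepsilon$.

*The factor $\lambda$.* Let all losses in $S$ vanish, and let one loss in $S'$ be $\rho|w_1|$. In either family $w_1$ has laws $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$, where $1/\sigma-\sigma=\rho\sqrt{2/\pi}$. Thus $1/\sigma\ge1+\rho/3$.

Choose $t$ with $\bar\Phi(t)=\sqrt\delta$. As $\sqrt\delta\le\rho/31\le0.1$, we have $t\ge1$ and $t^2\ge c\lambda$. Apply privacy to the event $\{w_1>t\}$, using $\bar\Phi(t+a)\le e^{-ta}\bar\Phi(t)$ for $a\ge0$. This gives $\sqrt\delta\le e^{\varepsilon-t^2\rho/3}\sqrt\delta+\delta$, so
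$$\varepsilon\ge t^2\rho/3-2\sqrt\delta\ge t^2\rho/4\ge c\rho\lambda.\qquad∎$$

No choice of temperature or prior scale avoids the resulting loss in accuracy. The proof is in Appendix A.

**Corollary 10.** *Let $\delta\le\varepsilon/4$. Fix any $\beta,s$ for which one draw from $q_S$ is $(\varepsilon,\delta)$-private for all convex $L$-Lipschitz losses. For some such loss and distribution, the excess risk in Corollary 7 is at least*
$$cLD\min\Big\{1,\frac{d^{3/4}}{\varepsilon n}\Big\}\ \text{ for full covariance},\qquad cLD\min\Big\{1,\sqrt{\frac d{\varepsilon n}}\Big\}\ \text{ for mean field}.$$

## 6 Conclusion and Future Work

For convex Lipschitz losses, one draw from a Gaussian variational posterior is private without added noise, at a cost that depends on the variational family. Up to logarithms, full-covariance VI is an optimal private learner for generalized linear models and loses a factor $d^{1/4}$ on general convex problems. With mean-field VI, the cost of privacy decays only as $n^{-1/2}$.

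A gap of at most $\log(4/\delta)$ remains for general convex losses and for mean field. Convexity is essential to Lemma 4, so the results do not cover neural networks. It is also open whether a tractable covariance correction, such as the linear-response covariance of Giordano et al. (2018), removes the factor $d^{1/4}$.

## Appendix A: Omitted Proofs

**Proof of Corollary 7.** Work first in normalized coordinates, with $V(w)=f(w)+\frac12|w|^2$. In either family, stationarity gives $\mathbb E_{q_S}\nabla V=0$ and $\mathbb E_{q_S}\langle\nabla V,w-m_S\rangle=d$. By convexity, $\mathbb E_{q_S}V\le V(u)+d$ for every $u$.

Let $q$ have gap $\Delta$ and relative parameters $(v,A)$. Equation (4) and $\Psi\ge0$ hold for any gap. Using $\log(1+a)\le1+a-\log(1+a)$, we obtain
$$\mathbb E_qV-\mathbb E_{q_S}V=\Delta+\log\det(I+A)\le2\Delta+d .$$
For generalized linear losses, $\mathbb Ef_i(u+\xi)\le f_i(u)+\rho$. In that case we also have
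$$\mathbb E_qf\le F_S(\mathcal N(u,I))+\Delta\le f(u)+\Lambda+\tfrac12|u|^2+\Delta .$$
Set $d_*=\min\{d,\Lambda\}$ for generalized linear losses, and $d_*=d$ otherwise. In both cases,
$$\mathbb E_qf-f(u)\le\tfrac12|u|^2+2d_*+2\Delta. \tag{10}$$

For neighbors $S,S'$, Lemma 3(a) and accuracy give
$$\mathbb E_\omega\,\mathrm{dist}(q_{S,\omega},q_{S',\omega})\le(2+2\sqrt2)\rho\le5\rho.$$
Replacing a record thus changes the expected loss at any test point by at most $5Ls\rho$. Such a uniform stability bound also bounds the expected difference between population and empirical risk (Bousquet and Elisseeff, 2002; Hardt et al., 2016).

Return to the original coordinates and divide (10) by $\beta=\Lambda/(Ls)$. The excess population risk is at most
$$\frac{Ls}\Lambda\Big(\frac{D^2}{2s^2}+2d_*+2\rho^2+5n\rho^2\Big)\le8LD\Big(\frac{\sqrt{d_*}}\Lambda+\frac1{\sqrt n}\Big)\quad\text{for }s=\frac D{\sqrt{d_*+n\rho^2}} .$$
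Let $\rho_0=c_0\varepsilon/\lambda$. In the three cases choose, respectively,
$$\rho=\rho_0,\qquad \rho=\frac{\rho_0}{2d^{1/4}},\qquad \rho=\tfrac12\min\{\rho_0,\sqrt{\rho_0/n}\}.$$
Each choice satisfies $\Gamma\rho\le\rho_0$, so Theorem 6 applies. Substituting, and using $\varepsilon n\ge\lambda$, gives the stated rates. ∎

**Proof of Proposition 8.** We use two published Poincaré inequalities. For a $1$-strongly log-concave measure, $\operatorname{Var}\varphi\le\mathbb E|\nabla\varphi|^2$ (Brascamp and Lieb, 1976). For a log-concave measure on $\mathbb R^d$, $d\ge2$, with covariance $\Sigma$, Klartag (2023) proves
$$\operatorname{Var}\varphi\le C\log d\;\|\Sigma\|_{\rm op}\,\mathbb E|\nabla\varphi|^2.$$

Let $f,f'$ be the normalized total losses of two neighbors, and put $g=f'-f$. For $t\in[0,1]$, the measure $\pi_t\propto e^{-f-tg}\gamma$ is $1$-strongly log-concave, so $\operatorname{Var}_{\pi_t}g\le4\rho^2$.

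Change coordinates affinely so that $\pi_0$ has mean $0$ and covariance $I$. Let $m_t,\Sigma_t$ be the moments of $\pi_t$. As long as $\|\Sigma_t\|_{\rm op}\le2$, Cauchy–Schwarz and Klartag's inequality give
$$|\dot m_t|=\sup_{|u|=1}\operatorname{Cov}_{\pi_t}(g,\langle u,w\rangle)\le C\rho,$$
$$\|\dot\Sigma_t\|=\sup_{B=B^\top,\ \|B\|=1}\operatorname{Cov}_{\pi_t}\big(g,(w-m_t)^\top B(w-m_t)\big)\le C\rho\sqrt{\log d}.$$
For small $c$, the second bound keeps $\|\Sigma_t\|_{\rm op}<2$ on all of $[0,1]$. Hence $|m_1|\le C\rho$ and
$$\|\Sigma_1^{1/2}-I\|\le\|\Sigma_1-I\|\le C\rho\sqrt{\log d}.$$
Lemma 2 completes the proof. ∎

**Proof of Corollary 10.** Use the original coordinates and point-mass data distributions, so that empirical and population risks agree. The two examples below apply to both families.

For the loss $-\alpha Lw_1$ with $0<\alpha\le1$, the mean of $w_1$ under $q_S$ is $\alpha\Lambda s$. The excess risk is $\alpha L(D-\alpha\Lambda s)$. If $\Lambda s\le D/2$, then $\alpha=1$ gives at least $LD/2$. Otherwise $\alpha=D/(2\Lambda s)$ gives $LD^2/(4\Lambda s)$.

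For the loss $L|w|$, symmetry gives $q_S=\mathcal N(0,s^2\sigma^2I)$, where
$$d(1/\sigma-\sigma)=\Lambda\,\mathbb E|\xi|\le\Lambda\sqrt d.$$
Since $\mathbb E|\xi|\ge\sqrt d/2$, the excess risk is at least $Lsd/(2(\sqrt d+\Lambda))$.

When $\Lambda s>D/2$, the larger of the two risks is at least their geometric mean. For every $s$, the worst-case excess risk is therefore at least
$$\tfrac14LD\min\{1,\sqrt d/\Lambda\}.$$
For full covariance, either $\Lambda\le\sqrt d$, or Theorem 9 gives $\Lambda\le C\varepsilon n/d^{1/4}$. For mean field, Theorem 9 gives $\Lambda^2\le C\varepsilon n$. Both claims follow. ∎

## Appendix B: Stochastic Gradient Descent is an Accurate Solver

Stationarity gives $m_S=-\mathbb E_{q_S}\nabla f$. Together with Lemma 3(c), this places the minimizer of (1) in the convex set
$$\big\{(m,R):\ |m|\le\Lambda,\ (1+\Lambda)^{-1}I\preceq R\preceq I\big\}.$$
One uniformly chosen record and one draw of $\xi$ give an unbiased gradient estimate. On this set its second moment is at most $Cd(1+\Lambda)^2$.

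For a $1$-strongly convex objective whose stochastic gradients have second moment at most $B^2$, projected stochastic gradient descent with steps $2/(t+1)$ and linearly weighted averaging has expected gap at most $2B^2/(T+1)$ after $T$ steps (Lacoste-Julien et al., 2012). By Markov's inequality, the solver is accurate once
$$T\ge Cd(1+\Lambda)^2/(\rho^2\delta).$$
We have not optimized this count. Because Theorem 6 uses only the final gap, running the solver for longer costs no additional privacy.
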